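# Sharp Neighborhood Sizes for Global Efficiency in Smooth Strongly Convex Multi-objective Optimization on Integer Lattices

Claude

*Autonomous unpublished manuscript*

The simulation optimization algorithms R-PERLE and R-MinRLE converge to a set that is efficient relative to neighborhoods of a chosen radius. We determine how large this radius must be for every such set to be the global efficient set. We consider $d\ge2$ smooth, strongly convex objectives in $q\ge2$ integer variables, with minimizers of norm at most $N$ and inactive box constraints. Fix $q$, $d$, and a sufficiently large bound on the condition numbers. Then the worst-case radius has order $1$ when $q=2$, order $N^{1/2}$ when $q\ge4$ and $d\ge3$, and order $N^{1/3}$ in all other cases. The same radii govern the connectedness of the efficient set. By contrast, ensuring that every locally efficient *point* is efficient requires order $N^{1/2}$ in every case. For $q\ge3$ and radii below the threshold, a local efficient set can omit a constant fraction of the efficient points. R-MinRLE with non-binding search limits can miss these points forever, with probability arbitrarily close to one.

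*Key words:* multi-objective simulation optimization, local efficient set, connectedness, lattice-free convex body

## 1. Introduction

A multi-objective simulation optimization problem on an integer lattice has the form

$$\text{Problem } M_d:\qquad \text{minimize}_{x\in\mathcal X}\ (g_1(x),\dots,g_d(x)),\qquad g_k(x)=\mathbb E[G_k(x,\xi)],\quad \mathcal X\subseteq\mathbb Z^q .$$

Its solution is the efficient set $\mathcal E$. Cooper, Hunter, and Nagaraj (2020) introduce two algorithms for this problem, R-PERLE for $d=2$ and R-MinRLE for $d\ge2$. Both end each iteration with a routine called RLE, which inspects the points within distance $a$ of the current solution set. Both converge to a local efficient set for the radius $a$.

To conclude that the limit is $\mathcal E$, Cooper et al. add their Assumption 6: every locally weakly efficient point is efficient, and $\mathcal E$ is the only local efficient set. We ask how far convexity can replace this assumption.

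### 1.1. Challenges in Passing from Local to Global Efficiency

For one smooth, strongly convex objective, a radius depending only on the dimension and the condition number makes every local minimizer global. With several objectives, two difficulties arise.

C.1 The points that dominate a given point form a region that can be long and thin. The nearest lattice point in this region can be far away.

C.2 A neighbor of a local efficient set may be dominated by any member of the set, however distant. Such neighbors can form a wall that hides efficient points.

### 1.2. Existing Results on Local and Global Efficiency

Set-based local optimality is studied by Paquete et al. (2007) and, for simulation optimization, by Li et al. (2015). It is well known that neighborhood search from one efficient point recovers an efficient set that is connected. Connectedness holds for continuous problems under convexity conditions (Warburton 1983), but fails for many combinatorial problems (Ehrgott and Klamroth 1997, Gorski et al. 2011). In single-objective integer programming, the link between sufficient neighborhoods and lattice-free convex bodies goes back to Scarf (1986).

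The closest quantitative result is due to Ondes and Hunter (2023). For two convex quadratics, they bound the Hausdorff distance between the continuous efficient set and its discretization by a multiple of the square root of the dispersion. In lattice units this distance is $O(N^{1/2})$, and the same scale underlies our upper bounds of order $N^{1/2}$. For general smooth, strongly convex objectives, we know of no published result that gives a smaller sufficient radius or a matching lower bound.

### 1.3. Overview of Contributions and Approach

We show that the radius needed to make every local efficient set global has the following order, denoted $R(N)$.

| $R(N)$ | $q=2$ | $q=3$ | $q\ge4$ |
|---|---|---|---|
| $d=2$ | $1$ | $N^{1/3}$ | $N^{1/3}$ |
| $d\ge3$ | $1$ | $N^{1/3}$ | $N^{1/2}$ |

These results concern the class in Definition 2. The upper bounds hold for every fixed bound on the condition numbers. The lower bounds hold once that bound exceeds an absolute constant.

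Assumption 6 needs a radius of order $N^{1/2}$, even for two squared distances in the plane. Thus, with two objectives or at most three variables, the global convergence guarantee of Cooper et al. extends to much smaller neighborhoods than their assumption allows. An explicit example shows that RLE's certificate supports no further reduction in order.

For the upper bound, we move from any efficient point toward the continuous efficient set through other efficient points. A needle-shaped dominating region permits a step of bounded length. A disc-shaped region of large diameter $\rho$ nearly fits between two consecutive lattice hyperplanes, which permits a step of length $O(\sqrt{N/\rho})$. The cube root comes from balancing this length against $\rho$.

### 1.4. Organization

Section 2 states the problem, §3 introduces the geometric tools, and §4 constructs the example. The theorems appear in §5 and the proofs in the appendices.

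### 1.5. Notation and Terminology

Norms are Euclidean. A *$j$-disc* is a ball in a $j$-dimensional affine subspace. *Rounding* replaces a point of $\mathbb R^q$ by a nearest integer point, which moves it by at most $\sqrt q/2$. Unless stated otherwise, positive constants $c$ and $C$ depend only on $q$, $d$, and the bound $L$ below, and may change between occurrences.

## 2. Problem Context: Convex Problems on Integer Lattices

### 2.1. Optimality Concepts

A point $x$ *weakly dominates* $x'$ if $g_k(x)\le g_k(x')$ for all $k$. It *dominates* $x'$ if, in addition, one inequality is strict, and *strictly dominates* $x'$ if all are strict. A feasible point is *efficient* if no feasible point dominates it. It is an *$\mathcal N_a$-local efficient point* if no feasible point within distance $a$ dominates it.

**Definition 1** (Cooper et al. 2020). Let $a\ge1$. A nonempty set $\mathcal L\subseteq\mathcal X$ is an *$\mathcal N_a$-local efficient set* if

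(a) no member of $\mathcal L$ dominates another, and

(b) every point of $\mathcal X\setminus\mathcal L$ within distance $a$ of $\mathcal L$ is dominated by a member of $\mathcal L$.

The original definition also requires the members to be $\mathcal N_a$-local efficient points, which follows from (a) and (b).

A set is *$a$-connected* if any two of its points are joined by a chain in the set with steps of length at most $a$. A problem has *no ties* if each $g_k$ is injective on $\mathcal X$. For finite $\mathcal X$, this is Assumption 5 of Cooper et al.

### 2.2. Problem Statement

Fix $q\ge2$, $d\ge2$, and $L\ge1$.

**Definition 2.** For $N\ge1$, a problem belongs to $\mathfrak C(N)$ if

(a) each $g_k$ is twice continuously differentiable on $\mathbb R^q$, with $I\preceq\nabla^2g_k\preceq LI$;

(b) the minimizer of each $g_k$ on $\mathbb R^q$ has norm at most $N$; and

(c) $\mathcal X$ consists of the integer points of a box that has integer or infinite endpoints and contains the ball $\{\|x\|\le2LN\}$.

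Rescaling an objective does not affect dominance, so (a) only bounds the condition numbers. Placing fixed objectives $f_k$ on a grid of mesh $1/n$ corresponds to $g_k(x)=n^2f_k(x/n)$, with $N$ proportional to $n$.

By (a) and (b), the origin strictly dominates every real point of norm greater than $2LN$. Hence $\mathcal E$ is finite and equals the efficient set over all of $\mathbb Z^q$. Every integer point is weakly dominated by a member of $\mathcal E$.

We seek the order of the least $a$ for which $\mathcal E$ is the only $\mathcal N_a$-local efficient set in every problem of $\mathfrak C(N)$.

## 3. Solution Context: The Dominating Region

Let $D_k(x,y):=g_k(x+y)-g_k(x)$. Definition 2(a) gives

$$\nabla g_k(x)\cdot y+\tfrac12\|y\|^2\le D_k(x,y)\le\nabla g_k(x)\cdot y+\tfrac L2\|y\|^2,\tag{1}$$

$$D_k(x+v,y)-D_k(x,y)=v^{\top}Hy\quad\text{for some } I\preceq H\preceq LI,\tag{2}$$

$$D_k\big(x,\tfrac{y+y'}2\big)\le\tfrac12D_k(x,y)+\tfrac12D_k(x,y')-\tfrac18\|y-y'\|^2.\tag{3}$$

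In (2), $H$ is the average of $\nabla^2g_k$ over a parallelogram.

For $\lambda$ in the probability simplex, let $g_\lambda:=\sum_k\lambda_kg_k$. Its real minimizer $x(\lambda)$ is continuous in $\lambda$ and has norm at most $2LN$. For $x\in\mathbb R^q$ and $\varepsilon\ge0$, define

$$\mathcal Q_\varepsilon(x):=\{y\in\mathbb R^q: D_k(x,y)\le-\varepsilon\text{ for all }k\},$$

$$\rho(x):=\min_\lambda\|\nabla g_\lambda(x)\|,\qquad \Phi(x):=\max_{x'\in\mathbb R^q}\min_k\,\big(g_k(x)-g_k(x')\big)\ge0 .$$

The sets $\mathcal Q_\varepsilon(x)$ are compact and convex. The quantity $\rho$ comes from multi-objective steepest descent (Fliege and Svaiter 2000), and $\Phi$ is a standard merit function (see Tanabe et al. 2024).

**Lemma 1.** *Consider a problem in $\mathfrak C(N)$. Let $x\in\mathbb R^q$ and $\rho=\rho(x)$.*

*(a) The function $\rho(\cdot)$ is $L$-Lipschitz, $x$ is within distance $\rho$ of some $x(\lambda)$, and $\|y\|\le2\rho$ on $\mathcal Q_0(x)$.*

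*(b) If $\rho>0$, there is a unit vector $u$ such that $-\rho u$ is a convex combination of the gradients $\nabla g_k(x)$, and $\nabla g_k(x)\cdot u\le-\rho$ for all $k$. Moreover, $(\rho/L)u\in\mathcal Q_{\rho^2/(2L)}(x)$.*

*(c) If $y\in\mathcal Q_\varepsilon(x)$, then $\Phi(x+y)\le\Phi(x)-\varepsilon$. For every $x'$, we have $\Phi(x')\le\Phi(x)+2L\rho(x')\|x'-x\|$.*

*(d) If $x\in\mathcal E$, all gradients within distance $3\rho$ of $x$ have norm at most $\Gamma:=CN$. The set $\mathcal Q_0(x)$ contains a ball of radius $\rho^2/(2L\Gamma)$ and has no integer point in its interior. In particular, $\rho\le C\sqrt N$.*

**Lemma 2.** *Consider a problem in $\mathfrak C(N)$, a weight $\lambda$, and an $\mathcal N_a$-local efficient set $\mathcal L$.*

*(a) If no feasible unit step from $x\in\mathcal X$ decreases $g_\lambda$, then $\|x-x(\lambda)\|\le L\sqrt q/2$. The set $\mathcal L$ contains such a point.*

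*(b) The set $\mathcal L$ contains every efficient point within distance $a$ of $\mathcal L$.*

## 4. The Main Example: A Hidden Region of Efficient Points

We start with a convex function $F$ on the plane whose minimum over $\mathbb Z^2$ is attained at three points. A small perturbation makes translates of one of these points optimal on an isolated patch of offsets. We then embed this copy of $\mathbb Z^2$ as a sparse sublattice of $\mathbb Z^q$.

### 4.1. A Convex Function of Two Variables

Let $\varphi$ be the convolution of $\max\{\tau-\frac12,0\}$ with a smooth symmetric probability density supported on $[-\frac14,\frac14]$. Then $\varphi$ is smooth, convex, and nonnegative. It vanishes for $\tau\le\frac14$ and equals $\tau-\frac12$ for $\tau\ge\frac34$. For $z=(s,t)$, let

$$F(z):=s^2+t^2-2(s+t)+2\varphi(s-2t)+2\varphi(t-2s)+6\varphi(s+t-1).$$

Write $z^*$ for the minimizer of $F$, and let $n^1=(1,0)$ and $n^2=(0,1)$.

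**Lemma 3.** *(a) With $S=s+t$, we have $F(z)\ge S^2/2-2S$. If $S\ge2$, then $F(z)\ge1$.*

*(b) There is $r\in(0,\frac1{10}]$ such that, whenever $\|z\|\le r$,*

$$F(z+n^1)=F(z)+4(s-t),\qquad F(z+n^2)=F(z)-4(s-t),$$

*and $F(z+n)\ge F(z)+\frac12$ for all $n\in\mathbb Z^2\setminus\{0,n^1,n^2\}$.*

### 4.2. The Objectives

Let $q\ge3$. Set $h=1$ if $R(N)=N^{1/3}$, and $h=2$ if $R(N)=N^{1/2}$. For a large integer $M$, define linear maps $z(x)\in\mathbb R^2$ and $U(x)\in\mathbb R^h$ by

$$\begin{aligned}h=1:&\quad z(x)=\Big(\frac{x_2}M+\frac{x_3}{M^2},\ \frac{x_3}M\Big),&&U(x)=x_1+z_1(x);\\ h=2:&\quad z(x)=\Big(\frac{x_3}M,\ \frac{x_4}M\Big),&&U(x)=(x_1,x_2)+z(x).\end{aligned}$$

Let $\tilde x$ collect the remaining $q-h-2$ coordinates of $x$. For a constant $K\ge1$, put

$$N_0:=KM^{4-h},\qquad \zeta(x):=(U(x)/N_0,\ z(x))\in\mathbb R^{h+2}.$$

A *bump* is a smooth function $b$ on $\mathbb R^{h+2}$, supported in $\{\|\zeta\|\le r\}$, whose value, gradient, and Hessian have norm at most $\frac18$. Given a bump, let $f(v,z):=F(z)+b(v,z)$.

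Let $c_1,\dots,c_{h+1}\in\mathbb R^h$ be the unit vectors $\pm1$ if $h=1$, and three unit vectors at mutual angles $2\pi/3$ if $h=2$. Define

$$g_k(x):=\|U(x)-N_0c_k\|^2+M^2f(\zeta(x))+\|\tilde x\|^2,\qquad k=1,\dots,h+1.\tag{4}$$

Any further objectives are copies of $g_1$. The first term acts as an exact penalty on changes in $U$, so efficiency reduces to a comparison of integer translates. This comparison is described by the set

$$\mathcal V_b:=\{(v,z):\|v\|<\tfrac14,\ \|z\|<2,\ f(v,z+n)>f(v,z)\text{ for all }n\in\mathbb Z^2\setminus\{0\}\},$$

which is open because $F$ is coercive.

**Lemma 4.** *There are absolute constants $K$ and $L_0$ such that the following hold for all large $M$ and every bump.*

*(a) Each $g_k$ satisfies $I\preceq\nabla^2g_k\preceq L_0I$, and its minimizer has norm at most $3N_0/2$. Also, $\|\zeta(y)\|\le2\|y\|/M$ for all $y$.*

*(b) If $x\in\mathbb Z^q$, $\tilde x=0$, and $\zeta(x)\in\mathcal V_b$, then no other integer point weakly dominates $x$.*

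*(c) There are integer vectors $y^1,y^2$ with $\tilde y^i=0$ and $\zeta(y^i)=(0,n^i)$. If $\|\zeta(x)\|\le r$ and $z(x)=(s,t)$, then for all $k$,*

$$D_k(x,y^1)=M^2\big[4(s-t)-b(\zeta(x))\big],\qquad D_k(x,y^2)=M^2\big[4(t-s)-b(\zeta(x))\big].$$

## 5. Asymptotic Behavior

### 5.1. Local Efficient Sets

**Theorem 1.** *For all $q,d\ge2$ and $L\ge1$, there is a constant $C$ with the following property. If a problem belongs to $\mathfrak C(N)$ and $a\ge CR(N)$, then $\mathcal E$ is $a$-connected and is the only $\mathcal N_a$-local efficient set.*

Since $a\ge1$, the order is optimal for $q=2$. The next theorem covers all other cases.

**Theorem 2.** *Let $q\ge3$, $d\ge2$, and $L\ge L_0$. There is $c>0$ such that, for all large $N$, some problem in $\mathfrak C(N)$ with finite $\mathcal X$ and no ties has the following properties for every $a\in[1,cR(N)]$:*

*(a) some $\mathcal N_a$-local efficient set omits at least $c|\mathcal E|$ efficient points;*

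*(b) $\mathcal E$ is not $a$-connected.*

### 5.2. Local Efficient Points

**Theorem 3.** *Let $q,d\ge2$ and $L\ge1$. If $a\ge C\sqrt N$, then every $\mathcal N_a$-local efficient point of every problem in $\mathfrak C(N)$ is efficient. For large $N$ and $1\le a\le c\sqrt N$, this conclusion fails for a problem in $\mathfrak C(N)$ whose objectives are halved squared distances.*

When $d=2$, a local efficient point $x$ is a local minimizer of $g_1$ subject to $g_2\le g_2(x)$. Thus a local solution of an $\varepsilon$-constraint problem can be inefficient at radii of order $N^{1/2}$. RLE's test of the whole set already certifies global efficiency at order $N^{1/3}$, and at a bounded radius in the plane.

### 5.3. Convergence of R-PERLE and R-MinRLE

Let $\hat{\mathcal A}_\nu$ be the set returned in iteration $\nu$, which uses sample size $m_\nu$. Theorem 1(c) of Cooper et al. (2020) states that, with probability one, $\hat{\mathcal A}_\nu$ eventually equals an $\mathcal N_a$-local efficient set. It assumes consistent estimators, eventually non-binding search limits, and their Assumptions 1–3 and 5. These require finite level sets, summable level-set error probabilities, finite variances, and separated objective values.

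**Theorem 4.** *(a) Suppose a problem in $\mathfrak C(N)$ has finite $\mathcal X$ and satisfies the hypotheses just listed. If $a\ge CR(N)$, then R-PERLE ($d=2$) and R-MinRLE ($d\ge2$) return $\hat{\mathcal A}_\nu=\mathcal E$ for all large $\nu$, with probability one.*

*(b) Let $q\ge3$, $d\ge2$, $L\ge L_0$, $m_1\ge2$, and $\eta\in(0,1)$. There is $c'>0$, which may depend on $m_1$ and $\eta$, such that the following holds for all large $N$. There are a problem in $\mathfrak C(N)$ with finite $\mathcal X$, no ties, bounded noise, and strongly convex sample paths, and a set $\mathcal B$ with $|\mathcal B\cap\mathcal E|\ge c'|\mathcal E|$, for which R-MinRLE satisfies*

$$\mathbb P\{\hat{\mathcal A}_\nu\cap\mathcal B=\emptyset\text{ for all }\nu\}\ge1-\eta .$$

*Here R-MinRLE uses any radius $a\in[1,cR(N)]$, a uniformly random starting point, common random numbers, and search limits that never bind. Its completeness parameter and later sample sizes are arbitrary.*

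## 6. Concluding Remarks

For smooth, strongly convex problems with inactive constraints, local convergence becomes global at radius $CR(N)$, and this order is optimal when $L\ge L_0$. The results concern exact recovery of $\mathcal E$. They do not imply that the omitted points are far from the returned set in the objective space.

The example in Theorem 2 is not quadratic, and we do not determine the optimal radius for quadratics or for $L$ near one. Theorem 2 limits what RLE can certify whichever search precedes it, whereas Theorem 4(b) concerns R-MinRLE alone. We do not rule out that a long line search in R-PERLE lands in the hidden region.

# Appendices

## A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) The function $\rho(\cdot)$ is a minimum of $L$-Lipschitz functions. Let $\lambda$ attain the minimum at $x$, and put $p=\nabla g_\lambda(x)$. Strong convexity gives $\|x-x(\lambda)\|\le\rho$. For $y\in\mathcal Q_0(x)$, averaging (1) with weights $\lambda$ gives $\frac12\|y\|^2\le\rho\|y\|$.

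(b) The vector $p$ has least norm in the convex hull of the gradients, so $\nabla g_k(x)\cdot p\ge\rho^2$. Take $u=-p/\rho$ and apply (1).

(c) The first claim follows from the definition of $\Phi$. For the second, choose $y$ with $\min_k(-D_k(x',y))=\Phi(x')$. Then $\|y\|\le2\rho(x')$ by (a). Now compare $D_k(x',y)$ with $D_k(x,y)$ using (2).

(d) We have $\|x\|\le2LN$ and $\rho\le\|\nabla g_1(x)\|\le3L^2N$. This gives the gradient bound, with $\Gamma\ge\rho$. By (b), the ball of radius $\rho^2/(2L\Gamma)$ about $(\rho/L)u$ lies in $\mathcal Q_0(x)$. By (3), every $D_k(x,\cdot)$ is negative in the interior of $\mathcal Q_0(x)$, so an interior integer point would contradict efficiency. Hence the radius of the ball is at most $\sqrt q/2$. □

*Proof of Lemma 2.* If $x_i\ne x_i(\lambda)$, the unit step in coordinate $i$ toward $x_i(\lambda)$ is feasible. This step does not decrease $g_\lambda$, so (1) gives

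$$\partial_ig_\lambda(x)\,(x_i-x_i(\lambda))\le\tfrac L2|x_i-x_i(\lambda)|.$$

Summing over $i$ and using strong convexity yields $\|x-x(\lambda)\|^2\le\frac L2\sqrt q\,\|x-x(\lambda)\|$. By Definition 1(b), a minimizer of $g_\lambda$ over $\mathcal L$ has no improving unit step. This proves (a). Part (b) follows directly from Definition 1(b). □

## B. Proof of Theorem 1

Fix $x\in\mathcal E$, and write $\rho=\rho(x)$ and $\mathcal Q_\varepsilon=\mathcal Q_\varepsilon(x)$. Say that $x$ *admits a step of length $\ell$* if some $x^+\in\mathcal E$ satisfies $\|x^+-x\|\le\ell$ and $\Phi(x^+)<\Phi(x)$.

**Lemma 5.** *If $\rho\ge6L^2\sqrt q$, then $x$ admits a step of length $3L\sqrt q$, or $\mathcal Q_0$ contains a $2$-disc of radius $c\rho$.*

*Proof.* Take $u$ from Lemma 1(b), and obtain $e$ by rounding $2L\sqrt q\,u$. Then $\|e\|\le3L\sqrt q$. For $y\neq0$, write $\hat y=y/\|y\|$.

First suppose that every nonzero $y\in\mathcal Q_0(x+e)$ satisfies $\|\hat y-u\|\le1/(2L)$. For such $y$ and any $I\preceq H\preceq LI$,

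$$e^\top H\hat y\ge2L\sqrt q-L\sqrt q-\tfrac12L\sqrt q>0 .$$

By (2), $D_k(x,y)<D_k(x+e,y)\le0$ for all $k$. Since $x$ is efficient, no such $y$ is integral, and so $x+e\in\mathcal E$.

If $\Phi(x+e)>0$, apply the same inequality to a displacement $y$ attaining $\Phi(x+e)$. This gives $\Phi(x)>\Phi(x+e)$. If $\Phi(x+e)=0$, the same conclusion follows from Lemma 1(b). Thus $x$ admits the required step.

Otherwise, some nonzero $y\in\mathcal Q_0(x+e)$ has $\|\hat y-u\|>1/(2L)$. By (1), $\nabla g_k(x+e)\cdot\hat y\le0$. Hence

$$\nabla g_k(x)\cdot\hat y\le L\|e\|\le\rho/2\quad\text{for all }k.$$

Since $-\rho u$ is a convex combination of these gradients, $u\cdot\hat y\ge-\frac12$. The angle between $u$ and $\hat y$ therefore lies in $[1/(2L),2\pi/3]$.

Let $\sigma=\rho/(4L)$. By (1), the points $0$, $\sigma u$, and $\sigma(u+\hat y)$ belong to $\mathcal Q_0$. Their triangle has inradius at least $(\sigma/4)\sin(1/(2L))$. □

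We next use Khinchin's flatness theorem (see Kannan and Lovász 1988). It provides a constant $\omega=\omega(q)$ with the following property. If a convex body $\mathcal Q\subset\mathbb R^q$ has no interior integer point, then some nonzero $w\in\mathbb Z^q$ satisfies

$$\max_{y\in\mathcal Q}w\cdot y-\min_{y\in\mathcal Q}w\cdot y\le\omega.$$

We may take the entries of $w$ to have greatest common divisor one. In the next two lemmas, constants may also depend on $c_0$.

**Lemma 6.** *Suppose $\mathcal Q_0$ contains a $(q-1)$-disc of radius $c_0\rho$, and $\rho\ge CN^{1/3}$ for a sufficiently large $C$. Let $\varepsilon_0:=4q\omega\Gamma/(c_0\rho)$. Then there is a nonzero $w\in\mathbb Z^q$ such that $w\cdot y\notin\mathbb Z$ for all $y\in\mathcal Q_{\varepsilon_0}$.*

*Proof.* Apply the flatness theorem to $\mathcal Q_0$. Its Euclidean width $W$ in direction $w$ is at most $\omega/\|w\|$. The ball in Lemma 1(d) then gives $\|w\|=O(N/\rho^2)$. Hence

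$$\theta:=\frac{q\|w\|}{c_0\rho}=O(N/\rho^3),$$

and we may assume $\theta\le\frac12$.

A unit vector parallel to the disc has a component of size at most $W/(2c_0\rho)\le\frac12$ along $w$. Therefore the orthogonal projection of $\mathcal Q_0$ onto $w^\perp$ contains a $(q-1)$-disc of radius $c_0\rho/2$.

Suppose that $y\in\mathcal Q_{\varepsilon_0}$ and $w\cdot y\in\mathbb Z$. Then the hyperplane $\mathcal H=y+w^\perp$ contains an integer point. Fix $i$ with $w_i\ne0$, and let $e_j$ denote the coordinate vectors. The $q-1$ integer vectors $w_ie_j-w_je_i$, $j\ne i$, span $w^\perp$ and have norm at most $\|w\|$. Thus every $(q-1)$-disc in $\mathcal H$ of radius $q\|w\|/2$ contains an integer point.

By convexity, $\mathcal Q':=(1-\theta)y+\theta\mathcal Q_0$ lies in $\mathcal Q_{\varepsilon_0/2}$. Its projection onto $\mathcal H$ contains a disc of radius $\theta c_0\rho/2=q\|w\|/2$, and hence an integer point $y'$. The distance from $y'$ to $\mathcal Q'$ is at most $\theta W\le q\omega/(c_0\rho)$, which we may assume is at most $\rho$. The gradient bound now gives

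$$D_k(x,y')\le-\frac{\varepsilon_0}2+\frac{q\omega\Gamma}{c_0\rho}<0\quad\text{for all }k.$$

This contradicts $x\in\mathcal E$. □

**Lemma 7.** *Under the hypotheses of Lemma 6, with $C$ enlarged if necessary, $x$ admits a step of length $O(\sqrt{N/\rho})$.*

*Proof.* Put $\gamma=4L^2\sqrt q\,\rho$ and $\varepsilon=\varepsilon_0+2\gamma$. Since $\rho^2=O(N)$, we have $\varepsilon=O(N/\rho)$. Thus $\varepsilon\le\rho^2/(2L)$ when $C$ is large, and $\mathcal Q_\varepsilon$ is nonempty by Lemma 1(b).

By Lemma 6 and convexity, there is an integer $j$ such that

$$j<w\cdot y<j+1\quad\text{on }\mathcal Q_{\varepsilon_0}.\tag{5}$$

Changing the sign of $w$ if necessary, assume $j\ge0$.

Let $y^*$ minimize $w\cdot y$ over $\mathcal Q_\varepsilon$. Since $w\cdot y^*>0$, the point $y^*/2$ is not in $\mathcal Q_\varepsilon$. On the other hand, (3) gives $D_k(x,y^*/2)\le-\varepsilon/2-\|y^*\|^2/8$ for all $k$. It follows that $\|y^*\|\le2\sqrt\varepsilon$.

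Round $x+y^*$ to an integer point $\bar x$, and choose $x^+=\bar x+y\in\mathcal E$ that weakly dominates $\bar x$. Lemma 1(a) gives $\rho(\bar x)\le4L\rho$, and hence $\|y\|\le8L\rho$. By (2), $D_k(x+y^*,y)\le\gamma$. Therefore

$$D_k(x,y^*+y)\le-\varepsilon+\gamma\le-\varepsilon_0\quad\text{for all }k.$$

Both $y^*$ and $y^*+y$ thus satisfy (5). Because $w\cdot y$ is an integer, it must be zero.

By (3),

$$D_k(x,y^*+y/2)\le-\varepsilon+\gamma/2-\|y\|^2/8\quad\text{for all }k.$$

If $\|y\|^2>4\gamma$, then $y^*+y/2$ is an interior point of $\mathcal Q_\varepsilon$ at which the nonzero linear form $w$ attains its minimum. This is impossible, so $\|y\|\le2\sqrt\gamma$. Consequently,

$$\|x^+-x\|\le2\sqrt\varepsilon+\sqrt q/2+2\sqrt\gamma=O(\sqrt{N/\rho}).$$

Finally, Lemma 1(c) gives

$$\Phi(x^+)\le\Phi(\bar x)\le\Phi(x+y^*)+\gamma\le\Phi(x)-\varepsilon+\gamma<\Phi(x).\qquad\square$$

*Proof of Theorem 1.* We first show that, for a large constant $C_1$, every $x\in\mathcal E$ with $\rho>C_1R(N)$ admits a step of length $O(R(N))$.

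*Case $q=2$.* A $2$-disc of large radius has an interior integer point. By Lemma 1(d), the first alternative of Lemma 5 must hold.

*Case $q=3$.* Lemma 5 gives either a bounded step or the disc needed for Lemma 7. In the latter case, the step has length $O(\sqrt{N/\rho})=O(N^{1/3})$.

*Case $d=2$, $q\ge4$.* Let $v$ be orthogonal to $\nabla g_1(x)-\nabla g_2(x)$, with $\|v\|\le\rho/(8L)$. Then $\nabla g_k(x)\cdot v=-\rho u\cdot v$ for $k=1,2$. By (1),

$$D_k\Big(x,\frac\rho{2L}u+v\Big)\le\frac{\rho^2}L\Big(-\frac12+\frac18+\frac{25}{128}\Big)<0 .$$

Thus $\mathcal Q_0$ contains a $(q-1)$-disc of radius $\rho/(8L)$, and Lemma 7 applies.

*Case $d\ge3$, $q\ge4$.* By Lemma 1(d), there is no such $x$.

Each step decreases $\Phi$, and $\mathcal E$ is finite. Repeated steps therefore lead from any efficient point to one with $\rho\le C_1R(N)$.

Let $\mathcal E_0\subseteq\mathcal E$ consist of the integer minimizers of the functions $g_\lambda$ with strictly positive weights. By Lemma 2(a) and the continuity of $x(\lambda)$, the set $\mathcal E_0$ is $(L\sqrt q+1)$-connected. Using Lemma 1(a) as well, every $x\in\mathcal E$ is within distance $\rho(x)+L\sqrt q$ of $\mathcal E_0$. Hence $\mathcal E$ is $a$-connected for $a\ge CR(N)$.

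By Lemma 2(a), any $\mathcal N_a$-local efficient set $\mathcal L$ has a member within distance $L\sqrt q$ of $\mathcal E_0$. Lemma 2(b) and connectedness give $\mathcal E\subseteq\mathcal L$. Every other feasible point is dominated by a member of $\mathcal E$, so $\mathcal L=\mathcal E$. □

## C. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* The first bound follows from $s^2+t^2\ge S^2/2$ and $\varphi\ge0$. If $S\ge2$, then $F\ge-2+6(S-\frac32)\ge1$.

For $\|z\|\le\frac1{10}$, all three $\varphi$ terms vanish at $z$. At $z+n^1$, only the first is nonzero, and it equals $2(s-2t)+1$. Thus

$$F(z+n^1)-F(z)=(2s+1)-2+2(s-2t)+1=4(s-t).$$

Symmetry gives the second identity.

Every integer point other than $0,n^1,n^2$ has $F\ge1$. Indeed, $F\ge s^2+t^2$ when $S\le0$, and $F\ge s^2+t^2-2\ge3$ when $S=1$. Part (a) covers $S\ge2$. Since $F(0)=0$, continuity and coercivity provide $r$. □

*Proof of Lemma 4.* (a) The linear map $x\mapsto(U(x),Mz(x),\tilde x)$ tends to the identity as $M\to\infty$. In these coordinates, the Hessian of (4) without the bump lies between $2I$ and an absolute multiple of $I$. The bump changes the Hessian by at most $\frac18$ in norm, because $N_0\ge M$. In the same coordinates, the minimizer is $(N_0c_k,Mz^*,0)$, which lies outside the support of the bump. All claims in (a) follow.

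(c) The map $z$ is a bijection from $\{y\in\mathbb Z^q:U(y)=0,\ \tilde y=0\}$ onto $\mathbb Z^2$. In the first $h+2$ coordinates, the inverse image of $(i,j)$ is $(-i,Mi-j,Mj)$ if $h=1$, and $(-i,-j,Mi,Mj)$ if $h=2$. Let $y^i$ be the inverse image of $n^i$. The bump vanishes at $\zeta(x+y^i)$, so Lemma 3(b) gives the formulas.

(b) Every integer vector $y$ satisfies

$$\operatorname{dist}(z(y),\mathbb Z^2)\le2M^{2-h}\|U(y)\|.\tag{6}$$

Indeed, modulo $\mathbb Z^2$, the vector $z(y)$ equals $(U(y),MU(y))$ if $h=1$, and $U(y)$ if $h=2$.

Suppose $x+y$ weakly dominates $x$ for an integer $y\ne0$. Then $y$ is nonzero in its first $h+2$ coordinates. Since $\tilde x=0$, we may assume $\tilde y=0$.

Write $\zeta(x)=(v,z)$ and $\Delta=U(y)$. Choose $k$ with $c_k\cdot\Delta\le-\|\Delta\|/2$. Since $\|U(x)\|<N_0/4$, the first term of $g_k$ increases by at least $N_0\|\Delta\|/2$. Hence

$$f(\zeta(x+y))\le f(v,z)-\tfrac K2M^{2-h}\|\Delta\|.$$

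In particular, $\|z(x+y)\|$ is bounded by an absolute constant.

Let $n\in\mathbb Z^2$ be nearest to $z(y)$. On the segment from $\zeta(x+y)$ to $(v,z+n)$, the function $f$ has an absolute Lipschitz constant $C_2$. By (6), this segment has length at most $3M^{2-h}\|\Delta\|$. Therefore

$$f(v,z+n)\le f(v,z)+(3C_2-K/2)M^{2-h}\|\Delta\|.$$

Fix $K>6C_2$. Since $(v,z)\in\mathcal V_b$, this inequality forces $\Delta=0$ and $n=0$. Then (6) gives $z(y)=0$, so $y=0$, a contradiction. □

## D. Proof of Theorem 2

Fix a nonnegative bump $b_0$ that is positive on $\{\|\zeta\|<r\}$. Fix a smooth $b_1\ge0$, supported in $\{\|\zeta\|<r/3\}$, with $b_1(0)>b_0(0)$. Scale both by a common factor so that $b=b_0-b_1$ is a bump.

Let $M$ be the largest integer with $2N_0\le N$. Then $M$ has order $R(N)$. Use the objectives (4) on a finite box satisfying Definition 2(c). Define the hidden region and its wall by

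$$\mathcal B:=\{x\in\mathcal X:\|\zeta(x)\|<r/3\},\qquad\mathcal W:=\{x\in\mathcal X:r/3\le\|\zeta(x)\|\le2r/3\}.$$

Let $1\le a\le rM/6$. By Lemma 4(a), no step of length at most $a$ leads from outside $\mathcal B\cup\mathcal W$ into $\mathcal B$.

*The local efficient set.* On $\mathcal W$ we have $b>0$. By Lemma 4(c), each $x\in\mathcal W$ is strictly dominated by $x+y^1$ or $x+y^2$. Both points belong to $\mathcal X\setminus\mathcal B$.

Let $\mathcal L$ be the efficient set of the problem restricted to $\mathcal X\setminus\mathcal B$. Then $\mathcal L$ avoids $\mathcal W$, so every feasible point within distance $a$ of $\mathcal L$ lies outside $\mathcal B$. Each such point belongs to $\mathcal L$ or is dominated by a member of $\mathcal L$. Hence $\mathcal L$ is an $\mathcal N_a$-local efficient set of the original problem.

*The omitted points.* We have $f(0,0)=b(0)<0$, whereas $f(0,n)=F(n)\ge0$ for integer $n\ne0$. Thus the open set $\mathcal V_b$ contains a ball about the origin whose radius does not depend on $M$. By Lemma 4(b), $\mathcal B$ contains at least $cN^hM^2$ efficient points.

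For comparison, weakly efficient points, meaning those that are not strictly dominated, have norm $O(N)$. On integer points, $U$ takes values in $M^{-2}\mathbb Z$ if $h=1$, and in $M^{-1}\mathbb Z^2$ if $h=2$. So weakly efficient points give $O(N^hM^2)$ values of $U$.

For a fixed value of $U$, the objectives differ only by constants. A weakly efficient point therefore has $\tilde x=0$ and minimizes a strictly convex function on a translate of a rank-two lattice. There are at most four such minimizers, since two in the same parity class would have a better lattice midpoint. Hence there are $O(N^hM^2)$ weakly efficient points, which proves (a).

The set $\mathcal E$ meets $\mathcal B$ and avoids $\mathcal W$. It also contains an integer minimizer of $g_1$, which lies outside $\mathcal B\cup\mathcal W$ by Lemma 2(a). This proves (b).

*Removing ties.* Add a generic linear function to each objective. Since $\mathcal X$ is finite, these functions can be small enough to preserve membership in $\mathfrak C(N)$ and every strict inequality between objective values on $\mathcal X$. Strict dominations persist, as does the conclusion of Lemma 4(b) on $\mathcal X$. The argument above therefore applies to the perturbed problem. □

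## E. Proof of Theorem 3

*Upper bound.* Let $x\in\mathcal X$ be inefficient. Put $\rho=\rho(x)$ and $\rho_1=C_3\sqrt N$. If $\rho\le\rho_1$, every point that dominates $x$ lies within distance $2\rho_1$ by Lemma 1(a).

Otherwise, let $x+y$ attain the maximum defining $\Phi(x)$. No real point strictly dominates $x+y$, so it lies in the box. Lemma 1 gives $\|y\|\le2\rho$ and $D_k(x,y)\le-\rho^2/(2L)$ for all $k$.

The point $x+(\rho_1/\rho)y$ lies in the box and improves every objective by at least $\rho_1\rho/(2L)$. Since $\|x\|\le2LN+\rho$, rounding this point changes each objective by at most $C(N+\rho)$, where $C$ does not depend on $C_3$. But $\rho_1\rho\ge\max\{C_3^2N,C_3\rho\}$. For large $C_3$, the rounded point therefore strictly dominates $x$. It is feasible and lies within distance $2\rho_1+\sqrt q/2$ of $x$.

*Lower bound.* Let $M=\lfloor\sqrt{N/2}\rfloor\ge2$ and $v=(M^2,M,0,\dots,0)$. Take $g_1(x)=\frac12\|x-v\|^2$ and $g_2(x)=\frac12\|x+v\|^2$, repeating an objective if $d>2$. At $x=(0,M,0,\dots,0)$,

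$$\max_kD_k(x,y)=My_2+\tfrac12\|y\|^2+M|My_1+y_2|.$$

If $y$ is integral and $0<\|y\|\le M/2$, then $|My_1+y_2|\ge|y_2|$, so this expression is positive. At $y=(1,-M,0,\dots,0)$, it equals $(1-M^2)/2<0$. Thus $x$ is an inefficient $\mathcal N_a$-local efficient point for all $a\le M/2$. □

## F. Proof of Theorem 4

Part (a) follows from Theorem 1 and the convergence theorem stated in §5.3. We prove (b).

*The oracle.* Choose $p\in(0,1)$ with $(1-p)^{m_1}\ge1-\eta/2$. Let $\xi=1/p$ with probability $p$, and $\xi=0$ otherwise. Scale the functions $b_0,b_1$ of Appendix D by a common factor so that $b_0-\xi b_1$ is a bump for both values of $\xi$.

Let $G(\cdot,\xi)$ be given by (4) with this bump. Its mean is the problem in Appendix D, so $|\mathcal B\cap\mathcal E|\ge c'|\mathcal E|$. Outside $\mathcal B$, every sample path equals $g^0:=G(\cdot,0)$. As before, let $1\le a\le rM/6$.

**Claim.** *For large $M$, let $\mathcal L^0$ be any $\mathcal N_a$-local efficient set for $g^0$. Under $g^0$, every point of $\mathcal B\cup\mathcal W$ is strictly dominated by a member of $\mathcal L^0$.*

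*Proof of the claim.* We first check that the following sets lie in $\mathcal V_{b_0}$. Since $b_0$ is nonnegative and vanishes on these sets, it suffices to compare values of $F$. Write $S$ for the coordinate sum of a point in the plane.

1. The half-balls $\{(v,z+n^1):\|(v,z)\|<r,\ s<t\}$ and $\{(v,z+n^2):\|(v,z)\|<r,\ t<s\}$. This follows from Lemma 3(b).

2. The open segment from $(0,n^1)$ to $(0,n^2)$. On this segment $F<0$ by strict convexity. Nonzero integer translates with $S=1$ lie beyond its endpoints, where $F>0$. All other translates have $F\ge0$ by Lemma 3(a).

3. The segment from $(0,(\frac12,\frac12))$ to $(0,z^*)$. By symmetry, $z^*=(\sigma^*,\sigma^*)$. The derivative of $F(\sigma,\sigma)$ is negative at $\frac12$ and positive at $\frac78$, so $\frac12<\sigma^*<\frac78$. On this segment, $F\le-\frac32$ and $1\le S<\frac74$. Integer translates with a different $S$ have $F>-\frac32$ by Lemma 3(a). Nonzero translates with the same $S$ have larger $F$ by symmetry and strict convexity.

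The union of these sets is connected, and $\mathcal V_{b_0}$ is open. Hence there is a compact connected set $\mathcal K\subset\mathcal V_{b_0}$, independent of $M$, that contains

- a ball about $(0,z^*)$, and
- the parts of the two half-balls where $\|(v,z)\|\le0.9r$ and $|s-t|\ge r/10$.

Work in the subspace $\tilde x=0$. The vertices of the closed unit lattice cubes that meet $\zeta^{-1}(\mathcal K)$ form a $1$-connected set. For large $M$, their images lie in $\mathcal V_{b_0}$, so all these vertices are efficient for $g^0$ by Lemma 4(b).

The average $\bar g^0$ of the first $h+1$ objectives is minimized where $\zeta=(0,z^*)$ and $\tilde x=0$. Apply Lemma 2(a) to $\bar g^0$. The resulting member of $\mathcal L^0$ has $\tilde x=0$, since no unit step improves it. For large $M$ it lies in $\zeta^{-1}(\mathcal K)$. By Lemma 2(b), $\mathcal L^0$ contains all the vertices above.

Now take $x\in\mathcal B\cup\mathcal W$. Setting $\tilde x=0$ does not worsen any objective, so assume $\tilde x=0$. Suppose $z(x)=(s,t)$ has $s\le t$. Then $x+y^1$ strictly dominates $x$ by Lemma 4(c).

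Starting from $x+y^1$, decrease coordinate $h+1$ by one unit at a time, for $\lceil rM/10\rceil$ steps. Each step decreases $s$ by $1/M$, leaves $t$ fixed, and moves $\zeta$ by at most $2/M$. For large $M$, every point reached has its image in the first half-ball and is therefore efficient. The last point has its image in $\mathcal K$.

By Lemma 2(b), all the points reached belong to $\mathcal L^0$. Thus $x+y^1$ is adjacent to $\mathcal L^0$, and some member of $\mathcal L^0$ weakly dominates it. If $t\le s$, use $y^2$ and increase the same coordinate. This proves the claim.

*Removing ties.* Add the same small generic linear functions to all sample paths, so that neither $g$ nor $g^0$ has ties. Choose them to preserve all strict comparisons on $\mathcal X$ for the components of $g$ and $g^0$, and for $\bar g^0$. The claim and its proof remain valid.

*The first iteration.* Since $|\mathcal B|/|\mathcal X|=O(M^2/N^2)$, the following event has probability at least $1-\eta$ for large $N$: the starting point lies outside $\mathcal B$, and all $m_1$ draws in the first iteration are zero. Assume this event.

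In the first iteration, the estimated standard errors vanish, and so does RLE's tolerance. Hence $\hat{\mathcal A}_1$ is an $\mathcal N_a$-local efficient set for $g^0$. By the claim, it has the following property:

(I) The current set avoids $\mathcal B$, and every point of $\mathcal W$ is strictly dominated by one of its members.

*Later iterations.* Values outside $\mathcal B$ never change, so (I) is unaffected by resampling. It remains to check the three operations of R-MinRLE (Cooper et al. 2020, Algorithms 3, 5, and 6).

First, the algorithm inserts the starting point and deletes dominated points. This preserves (I) and leaves no member in $\mathcal W$.

Second, for each $k$, the routine Min inserts a point whose estimated $k$th objective is at most the least value in the current set. That least value never increases. It is negative in $\hat{\mathcal A}_1$ for large $M$, by Lemma 2(a) and $F(z^*)<0$. On $\mathcal B$, every sample path is positive, because the first term of (4) exceeds $N_0^2/4$ and the second is at least $-3M^2$. Thus Min inserts no point of $\mathcal B$.

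Third, RLE inserts only points that it reaches from the current set by steps of length at most $a$, through points that the current set does not dominate. Indeed, its search begins at non-conforming neighbors, which are undominated, and continues only to points that dominate earlier points of the search. By (I), this search never steps on $\mathcal W$. It therefore cannot enter $\mathcal B$.

Thus (I) holds in every iteration, and $\hat{\mathcal A}_\nu\cap\mathcal B=\emptyset$ for all $\nu$. □
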